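\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[round]{natbib}
\setlist{nolistsep}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}

\begin{document}

\title{Adversarial Bayesian experimental design with a nonlinear critic: exact solution and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prangle, Harbisher and Gillespie model Bayesian experimental design as a game against a critic who picks an unfavourable linear parameterisation.
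Its solution maximises $\det \E \FI$, where $\FI$ is the Fisher information and $\E$ is the prior expectation.
They leave open the case of nonlinear parameterisations.
We let the critic use any diffeomorphism whose Jacobian determinant has prior power mean of order $r$ equal to one, and solve the game exactly for every $r<2$.
With $p \geq 2$ parameters and $-2/p \leq r<2$, the solution maximises the power mean of $\det \FI$ of order $r/(pr+2)$.
Only $r=0$ gives designs which are invariant to nonlinear reparameterisation.
It yields the classical criterion $\E \log \det \FI$, with no large sample approximation.
The threshold $r=2$ is sharp in every dimension.
For $r \geq 2$ the formula holds exactly when a rescaled Fisher metric is Euclidean, and the prior distribution of $\FI$ no longer determines the solution.
\end{abstract}

\section{Introduction}

Design criteria built from the Fisher information matrix (FIM) are widely used in Bayesian experimental design, because they can be evaluated without computing posteriors.
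In a nonlinear model the FIM $\FI$ depends on the unknown parameters, and there are several inequivalent ways to average it over the prior.
The most familiar is $\E \log \det \FI$.
This is normally justified as a large sample approximation to expected Shannon information gain \citep{Chaloner:1995}.

\cite{Prangle:2023} derive a different criterion from a game.
An \emph{experimenter} chooses a design and is later judged, using the Hyv\"arinen score, on a reported density for the parameters.
In between, a \emph{critic} chooses the coordinates in which the score is computed.
The critic may use any linear map of determinant one.
The main theorem of that paper, its Result 5, states that the equilibrium designs are the maximisers of $\det \E \FI$.
The authors list nonlinear critics, and critics who see the observations, as topics for future research.

The restriction to linear maps matters.
The critic is there to penalise designs which leave some direction in parameter space unexplored.
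A linear critic cannot do this when the unexplored direction varies with the parameters.
So the linear game can select a design whose FIM is singular everywhere, even when a design identifying all the parameters is available (see Section \ref{sec:illustration}).

This paper solves the game for nonlinear critics.
Such a critic would like to make the FIM a multiple of the identity at every point.
Curvature of the Fisher metric generally makes this impossible, so one might expect the value of the game to depend on curvature.
We show that whether it does is decided by how strongly the critic is penalised for large Jacobians.
Below a critical exponent, the critic can confine the geometric mismatch to thin layers at vanishing cost, and the value has a closed form.
At and above the critical exponent, curvature always has a positive cost.

Section \ref{sec:background} fixes notation.
Section \ref{sec:theory} defines the game and states our main results.
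Section \ref{sec:uncentred} considers a variant of the reward, Section \ref{sec:illustration} gives examples, and Section \ref{sec:discussion} describes what remains open.
The proofs are in the appendices.

\subsection{Contributions}

Our main contribution is the exact solution of the nonlinear game for every normalising exponent $r<2$ (Result \ref{res:main}).
It requires no condition on the FIM beyond an integrable trace.
We also prove that the range $r<2$ is the largest possible, and identify exactly when the formula survives beyond it (Results \ref{res:rigid} and \ref{res:nolaw}).

These results change the answer which the game gives to the question of which Bayesian version of $D$-optimality to use.
Invariance to nonlinear reparameterisation singles out $\E \log \det \FI$ (Result \ref{res:invariance}).
Four of the five standard versions arise from a suitable critic, and the fifth cannot (Result \ref{res:criteria}).
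Finally, under a variant of the reward, a nonlinear critic who also sees the observations leads exactly to Shannon information gain (Result \ref{res:uncentred}).

\subsection{Related work}

The game of \cite{Prangle:2023} is the closest earlier work.
It extends the decision theoretic framework of \cite{Bernardo:1979} and the criterion $\E \trace \FI$ of \cite{Walker:2016}.
\cite{Overstall:2020} shows that the latter criterion can produce non-identifiable designs.
We are not aware of an earlier solution of the game for a nonlinear critic.

The criteria which come out of our game are themselves well known.
See \cite{Chaloner:1989} for $\E \log \det \FI$, \cite{Dette:1996} and \cite{Firth:1997} for power means of determinants, \cite{Pronzato:1988} for the maximin criterion, and \citet[Table 18.1]{Atkinson:2007} for a comparison of five versions.
What is new is that they are exact values of the reparameterisation game.

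Our upper bound rests on approximating a matrix field by derivatives of diffeomorphisms.
\cite{Goldstein:2023}, in the tradition of \cite{Alberti:1991}, construct diffeomorphisms with a prescribed derivative outside a set of small measure.
That conclusion is not enough here, since the exceptional set could dominate both the payoff and the constraint.
We need integral control of the inverse derivative and of the Jacobian, and this is where the threshold appears.
Two ideas in our construction are borrowed from continuum mechanics: producing a shear by many fine slips \citep{DelPiero:1993}, and inserting oscillations by composition \citep{Conti:2015}.

Our result for $r \geq 2$ is a rigidity theorem of the kind introduced by \cite{Reshetnyak:1967} and extended to curved metrics by \cite{Lewicka:2011} and \cite{Kupferman:2019}.
We use tools from that literature, namely Lipschitz truncation \citep{Friesecke:2002} and the Piola identity.
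Those theorems concern maps on a fixed domain.
Our payoff controls only the inverse maps, whose domains vary freely, so a further localisation argument is needed.

In statistics, \cite{Makinen:2026} numerically construct coordinates which make the FIM as flat as possible, and note that exact flattening can be impossible.

\section{Background} \label{sec:background}

\subsection{Bayesian framework}

A design $\tau$ from an arbitrary set $\mathcal{T}$ produces data $y$ with likelihood $f(y|\theta;\tau)$.
The parameters $\theta \in \Theta$ have prior density $\pi(\theta)$ and posterior density $\pi(\theta|y;\tau)$.
An expectation $\E$ without a subscript is over the prior and, where relevant, the data.
The score function and FIM are
\[
u(y,\theta;\tau) = \nabla_\theta \log f(y|\theta;\tau), \qquad
\FI(\theta;\tau) = \E_{y \sim f(y|\theta;\tau)}[u u^T].
\]
We often drop the arguments of $\FI$.
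The identity matrix is $I$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.
Our basic assumptions are:
\begin{enumerate}
\item[A1] $\Theta$ is an open subset of $\R^p$ with $p \geq 2$. The prior and likelihood are positive and twice continuously differentiable in $\theta$.
\item[A2] $\E \trace \FI(\theta;\tau) < \infty$ for every $\tau$.
\end{enumerate}

\subsection{Reparameterisation}

A \emph{reparameterisation} is a $C^\infty$ diffeomorphism $\phi$ from $\Theta$ onto an open subset of $\R^p$, whose derivative matrix $D\phi$ has positive determinant.
We write
\[
A_\phi(\theta) = D\phi(\theta)^{-1}, \qquad J_\phi(\theta) = \det D\phi(\theta).
\]
The FIM for the new parameters $\phi(\theta)$ is $A_\phi^T \FI A_\phi$.

Call a $C^\infty$ diffeomorphism of $\R^p$ onto itself \emph{regular} if its first and second derivatives are bounded and its Jacobian determinant is bounded below by a positive constant.
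We use the same word for its restriction to $\Theta$.
Call a field $g(\theta)$ of positive definite matrices \emph{Euclidean} if $g = D\phi^T D\phi$ for some reparameterisation $\phi$.
A Euclidean field has zero curvature when viewed as a Riemannian metric.

\subsection{Hyv\"arinen score}

The score of \cite{Hyvarinen:2005} for a density $a$ at a point $x$, and its divergence, are
\begin{align*}
\mathcal{S}(a,x) &= 2 \Delta \log a(x) + \|\nabla \log a(x)\|^2, \\
\mathcal{D}[q,a] &= \E_{x \sim q} \|\nabla \log q(x) - \nabla \log a(x)\|^2.
\end{align*}
When integration by parts is valid, $\E_{x \sim q} \mathcal{S}(a,x) = \mathcal{D}[q,a] - \E_{x \sim q}\|\nabla \log q(x)\|^2$.

\subsection{Power means}

For a function $X(\theta) \geq 0$ and real $r \neq 0$, let $M_r(X) = (\E X^r)^{1/r}$.
This is zero if $r<0$ and the expectation is infinite.
Let $M_0(X) = \exp(\E \log X)$ when the expectation is defined.
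Let $M_\infty$ and $M_{-\infty}$ be the essential supremum and infimum.
Power means are non-decreasing in $r$.

\section{Theory: nonlinear critic} \label{sec:theory}

\subsection{Game theoretic framework} \label{sec:framework}

The experimenter chooses $\tau$, and the critic replies with a reparameterisation $\phi$.
Nature draws $\theta$ and $y$.
Having seen $\phi$ and $y$, the experimenter reports a density $a$ for $\phi(\theta)$.
Let $q_0$ and $q_y$ be the prior and posterior densities of $\phi(\theta)$.
The experimenter gains, and the critic loses, the improvement in score over the prior, $\mathcal{S}(q_0,\phi(\theta)) - \mathcal{S}(a,\phi(\theta))$.
We call this the \emph{centred} reward.

When integration by parts is valid, the expected reward given $y$ is $\mathcal{D}[q_y,q_0] - \mathcal{D}[q_y,a]$.
We adopt this expression as the definition, which avoids imposing boundary conditions on each $\phi$.
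The best report is $a = q_y$, and we assume it is made.
By Bayes' theorem and the chain rule, $\nabla \log q_y - \nabla \log q_0$ equals $A_\phi^T u$ at the point $\phi(\theta)$.
So the expected reward is
\begin{equation} \label{eq:L}
\LL(\tau,\phi) = \E \trace [A_\phi(\theta)^T \FI(\theta;\tau) A_\phi(\theta)].
\end{equation}
For $\phi(\theta) = A^{-1}\theta$, this is the negative of the objective $\mathcal{K}(\tau,A)$ in Result 5 of \cite{Prangle:2023}.
Section \ref{sec:uncentred} explains why centring is needed to obtain that objective.

The critic could send $\LL$ to zero by multiplying $\phi$ by a large constant, so a normalisation is required.
For $r \in (-\infty,\infty]$, the \emph{$r$-critic} may choose any reparameterisation with
\begin{equation} \label{eq:constraint}
M_r(J_\phi) = 1.
\end{equation}
On linear maps, each of these constraints reduces to the condition $\det A = 1$ of \cite{Prangle:2023}.
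The case $r=0$ is $\E \log J_\phi = 0$, which says that $\phi$ does not change expected logarithmic scores.
We also consider the \emph{volume preserving critic}, who must have $J_\phi = 1$ everywhere.

\subsection{Game theory definitions}

The \emph{value} of a design is $\VV(\tau) = \inf_\phi \LL(\tau,\phi)$, where $\phi$ ranges over the maps permitted to the critic.
We write $\VV_r$ for the value against the $r$-critic.
All our critics may play the identity, so values are finite under A2.

The infimum need not be attained, so we use approximate subgame perfect equilibria (SPEs).
A design $\tau^*$ and a rule $\tau \mapsto \phi_\tau$ form an \emph{$\varepsilon$-SPE} if, for all $\tau$,
\[
\LL(\tau,\phi_\tau) \leq \VV(\tau) + \varepsilon, \qquad
\LL(\tau^*,\phi_{\tau^*}) \geq \LL(\tau,\phi_\tau) - \varepsilon.
\]
An \emph{equilibrium design} is one which belongs to an $\varepsilon$-SPE for every $\varepsilon>0$.

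The equilibrium designs are exactly the maximisers of $\VV$.
Indeed, the two inequalities give $\VV(\tau^*) \geq \VV(\tau) - 2\varepsilon$.
Conversely, if $\tau^*$ maximises $\VV$, then any rule satisfying the first inequality also satisfies the second.

\subsection{Results}

For $r \in [-2/p,\infty]$ define
\begin{equation} \label{eq:B}
\alpha = \frac{r}{pr+2}, \qquad
\mathcal{B}_r(\tau) = p \, M_\alpha\big(\det \FI(\theta;\tau)\big)^{1/p},
\end{equation}
with $\alpha = -\infty$ for $r=-2/p$ and $\alpha = 1/p$ for $r=\infty$.
Our main result solves the game for all $r<2$.

\begin{result} \label{res:main}
Assume A1 and A2.
If $-2/p \leq r < 2$, then $\VV_r(\tau) = \mathcal{B}_r(\tau)$ for every $\tau$.
Hence the equilibrium designs are the maximisers of $M_\alpha(\det \FI)$.
In particular,
\[
\VV_0(\tau) = p \exp \left\{ \frac{1}{p} \E \log \det \FI(\theta;\tau) \right\}.
\]
If $r < -2/p$, then $\VV_r(\tau) = 0$ for every $\tau$.
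All of these values are unchanged if the critic is restricted to regular reparameterisations.
\end{result}

The next result describes what happens beyond the threshold.
It uses an extra assumption:
\begin{enumerate}
\item[A3] $\Theta$ is connected, and $\FI(\theta;\tau)$ is positive definite and $C^\infty$ in $\theta$.
\end{enumerate}

\begin{result} \label{res:rigid}
Assume A1--A3, fix $\tau$, and let $g = (\det \FI)^{-\alpha} \FI$.
\begin{enumerate}
\item If $2 \leq r \leq \infty$, then $\VV_r(\tau) \geq \mathcal{B}_r(\tau)$, with equality if and only if $g$ is Euclidean.
The statement for $r=\infty$ also holds for the volume preserving critic.
\item If $-2/p < r < 2$ and $\mathcal{B}_r(\tau)>0$, then the infimum defining $\VV_r(\tau)$ is attained if and only if $g$ is Euclidean.
\end{enumerate}
\end{result}

So for $r<2$ curvature only stops the critic from attaining the value, while for $r \geq 2$ it changes the value.
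In the latter case no other way of averaging the FIM can replace \eqref{eq:B}.

\begin{result} \label{res:nolaw}
For every $p \geq 2$ there is a problem with two designs, satisfying A1--A3, with the following properties.
The two FIMs have the same distribution under the prior.
Only one of the designs is an equilibrium design against the $r$-critic, for any $r \in [2,\infty]$, or against the volume preserving critic.
\end{result}

\subsection{Objective properties}

\paragraph{Nonlinear reparameterisation invariance}

The designs of \cite{Prangle:2023} are invariant to linear changes in the initial parameterisation.
One of our critics extends this to nonlinear changes.

\begin{result} \label{res:invariance}
Suppose the problem is restated in terms of $\vartheta = b(\theta)$, where $b$ is a reparameterisation with $\E|\log J_b| < \infty$, and that A1 and A2 hold in both versions.
Then the equilibrium designs against the $0$-critic are unchanged.
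This statement is false for every other $r \in [-2/p,\infty]$, even for regular $b$.
\end{result}

\paragraph{Link to $D$-optimality}

The five standard Bayesian versions of $D$-optimality are based on $\det \E \FI$, $\E \log \det \FI$, $\E \det \FI^{-1}$, $\det \E \FI^{-1}$ and $\E \det \FI$.
The linear critic gives the first, and Result \ref{res:main} gives the next two.
The following settles the remaining two.
Table \ref{tab:criteria} is a summary.

\begin{result} \label{res:criteria}
Assume A1 and A2.
\begin{enumerate}
\item Let the critic choose any $\phi$ with $\E\|A_\phi\| < \infty$ and $\det \E A_\phi = 1$.
If $\FI$ is invertible almost everywhere and $\E \trace \FI^{-1} < \infty$, then $\VV(\tau) = p (\det \E \FI^{-1})^{-1/p}$.
\item For every $p \geq 2$ there is a problem in which the equilibrium designs differ from the maximisers of $\E \det \FI$, for every set of permitted reparameterisations which contains the identity and does not depend on $\tau$.
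\end{enumerate}
\end{result}

The second part reflects the known failure of concavity of $\E \det \FI$ \citep{Firth:1997}.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Constraint on critic & Equilibrium designs & Reference \\
\midrule
$\phi$ linear, $J_\phi=1$ & maximise $\det \E \FI$ & \cite{Prangle:2023} \\
$M_0(J_\phi)=1$ & maximise $\E \log \det \FI$ & Result \ref{res:main} \\
$M_{-2/(p+1)}(J_\phi)=1$ & minimise $\E \det \FI^{-1}$ & Result \ref{res:main} \\
$M_{-2/p}(J_\phi)=1$ & maximise $\essinf \det \FI$ & Result \ref{res:main} \\
$\det \E A_\phi=1$ & minimise $\det \E \FI^{-1}$ & Result \ref{res:criteria} \\
\bottomrule
\end{tabular}
\caption{Design criteria which solve a reparameterisation game.}
\label{tab:criteria}
\end{table}

\paragraph{Computational tractability}

For $-2/p<r<2$, the value is a monotone function of $\E (\det \FI)^\alpha$ or $\E \log \det \FI$.
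These are prior expectations of scalar functions.
When the FIM can be evaluated they are suited to ordinary stochastic gradient methods, and the critic's map never has to be computed.

\section{Theory: uncentred reward} \label{sec:uncentred}

The arXiv text of \cite{Prangle:2023} describes the reward as $-\mathcal{S}(a,\phi(\theta))$, without centring.
Its proof of Result 5 reaches $\mathcal{K}$ by treating the Hyv\"arinen entropy of the transformed prior as constant in $A$.
That entropy is $-\trace[A^T \FI_\pi A]$, where $\FI_\pi = \E[\nabla \log \pi \, \nabla \log \pi^T]$, and it does depend on $A$.
So $\mathcal{K}$ and $\det \E \FI$ belong to the centred game, which is the one we have extended.

Here we consider the uncentred game too.
With the same convention on integration by parts, its payoff is
\[
\LL^{\mathrm{u}}(\tau,\phi) = \E \|\nabla \log q_y(\phi(\theta))\|^2.
\]
Let $h[\cdot]$ denote Shannon entropy, let $h_*$ be the entropy of $N(0,I)$ on $\R^p$, and let $\mathcal{J}_{\text{SIG}}(\tau) = \E[\log \pi(\theta|y;\tau) - \log \pi(\theta)]$ be the expected Shannon information gain.

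\begin{result} \label{res:uncentred}
Assume A1 and A2, that $\FI_\pi$ is finite, and that $u$ has mean zero given $\theta$.
Use the payoff $\LL^{\mathrm{u}}$.
\begin{enumerate}
\item The value against the linear critic is $p \det(\E \FI + \FI_\pi)^{1/p}$.
\item Let $-2/p \leq r<2$. The value of $N$ independent replicates of $\tau$ against the $r$-critic is $N \mathcal{B}_r(\tau) + o(N)$ as $N \to \infty$.
\item Suppose also that $\Theta = \R^p$, that each posterior density is a Schwartz function, and that $\log \pi(\theta)$ and $\log \pi(\theta|y;\tau)$ are integrable.
Let the critic choose a jointly measurable family $\phi_y$ of reparameterisations onto $\R^p$, subject to $\E \log J_{\phi_y}(\theta) = 0$.
Then the value is attained and equals
\[
p \exp \left\{ \frac{2}{p} \big( \mathcal{J}_{\text{SIG}}(\tau) + h_* - h[\pi] \big) \right\}.
\]
So the equilibrium designs are the maximisers of $\mathcal{J}_{\text{SIG}}$.
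\end{enumerate}
\end{result}

The third part is a short consequence of the inequality of \cite{Stam:1959} and the transformation of \cite{Rosenblatt:1952}.

\section{Normal model illustrations} \label{sec:illustration}

Both examples use the prior $N(0,I)$ on $\R^p$ and have two designs.

\paragraph{A design which misleads the linear critic}

Let $p=2$.
Design 1 observes $y \sim N(\|\theta\|^2/2, \sigma^2)$ with $\sigma<1$, and design 2 observes $y \sim N(\theta,I)$.
The FIMs are $\theta\theta^T/\sigma^2$ and $I$, so $\det \E \FI$ equals $\sigma^{-4}$ and $1$.
The linear game selects design 1, which reveals nothing about the direction of $\theta$.
By Result \ref{res:main}, the values against any $r$-critic with $-2/p \leq r<2$ are $0$ and $2$, so design 2 is selected.

\paragraph{Two designs which differ only in curvature}

Let $p \geq 2$.
Design 1 observes $y \sim N(x(\theta), I/2)$, where $x(\theta) = (\theta_1 + \theta_2^2/2, \theta_2, \ldots, \theta_p)$.
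Design 2 observes one draw from $N(\sqrt{2}\,\theta_1 e^{\theta_2}, e^{2\theta_2})$, and independent draws from $N(\theta_k,1/2)$ for $3 \leq k \leq p$.
The FIMs are $2W(\theta_2)$ and $2W(\theta_1)$ respectively, where
\begin{equation} \label{eq:W}
W(t) = \begin{pmatrix} 1 & t \\ t & 1+t^2 \end{pmatrix} \oplus I_{p-2}.
\end{equation}
For $-2/p \leq r<2$, both designs have value $2p$.
For $r \geq 2$, design 1 still has value $2p$, but design 2 has a strictly larger value (Appendix \ref{sec:proofnolaw}).

\section{Discussion} \label{sec:discussion}

We have solved the adversarial design game for a family of nonlinear critics, and found the exact point at which its solution stops being determined by the distribution of the FIM.
The criterion $\det \E \FI$ arises from limiting the critic to linear maps.
When this limit is removed in a reparameterisation invariant way, the game selects $\E \log \det \FI$ at every sample size.

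\subsection{Limitations and future research}

\paragraph{Above the threshold}
For $r \geq 2$ we determine when $\VV_r = \mathcal{B}_r$, but we do not compute $\VV_r$ otherwise.
A quantitative bound on the gap in terms of curvature would be of interest.

\paragraph{Smoother critics}
Our nearly optimal maps are regular but oscillate on fine scales.
A critic with a fixed bound on second derivatives is not covered.

\paragraph{Uncentred reward}
For a nonlinear critic who does not see $y$, we obtain the uncentred value only to leading order in the number of replicates.

\appendix

\section{Approximating matrix fields} \label{app:approx}

This appendix shows that, below the threshold, the critic can act as if $D\phi$ were an arbitrary matrix field.

Let $\mathcal{G}$ be the set of bounded Borel maps $G: \R^p \to \R^{p \times p}$ with $\inf \det G > 0$.
This is a group under pointwise multiplication.
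Fix a finite absolutely continuous measure $\mu$ on $\R^p$ and an exponent $s \in [1,2)$.
Define the pseudometric
\[
d(G,H) = \|G^{-1} - H^{-1}\|_{L^2(\mu)} + \|\det G - \det H\|_{L^s(\mu)}.
\]

\begin{lemma} \label{lem:approx}
The derivatives $D\phi$ of regular diffeomorphisms are dense in $(\mathcal{G},d)$.
\end{lemma}

To prove this, let $\mathcal{C} \subseteq \mathcal{G}$ be the closure of the set of these derivatives.
We use two facts, the second of which is dominated convergence.
\begin{enumerate}
\item[F1] Left or right multiplication by a fixed member of $\mathcal{G}$ is Lipschitz for $d$.
\item[F2] If $G_n \to G$ almost everywhere in $\mathcal{G}$, with $G_n$ and $G_n^{-1}$ uniformly bounded, then $d(G_n,G) \to 0$.
\end{enumerate}

\subsection{Part 1: One shear}

Let $\phi$ be regular and let $S = I + b\, e_i e_k^T$, where $b \in C_c^\infty(\R^p)$ and $e_i, e_k$ are distinct coordinate vectors.
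We show that $D\phi \, S \in \mathcal{C}$.
The construction applies the shear $S$ outside a family of thin layers and undoes it inside them.
It also widens the layers, which keeps the inverse derivative under control.

Since $s<2$, we can choose $\gamma$ with
\begin{equation} \label{eq:gamma}
1 - 1/s < \gamma < 1/2.
\end{equation}
Take $\varepsilon>0$ small enough that $\eta = \varepsilon^\gamma \leq 1/2$.
Let $\rho$ be a smooth function of period 1 which vanishes on $[\varepsilon,1]$, with $0 \leq \rho \leq 2/\varepsilon$ and $\int_0^1 \rho = 1$.
Then $w(t) = \int_0^t (1-\rho)$ is periodic and $|w| \leq 1$.
Fix $\chi \in C_c^\infty(\R^p)$ with $0 \leq \chi \leq 1$ and $\chi=1$ on $\supp b$.
For $\lambda>0$ define
\[
v = b\, e_i - \eta \chi\, e_k, \qquad
\zeta_\lambda(\theta) = \theta + \lambda\, w(\theta_k/\lambda)\, v(\theta).
\]
Below, $\rho$ stands for $\rho(\theta_k/\lambda)$, and $C$ denotes constants independent of $\varepsilon$ and $\lambda$.
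We have $D\zeta_\lambda = P_\lambda + O(\lambda)$ uniformly, where $P_\lambda = I + (1-\rho) v e_k^T$.
Also
\[
\det P_\lambda = 1 + \eta\chi(\rho-1) \geq \frac12, \qquad
P_\lambda^{-1} = I + \frac{(\rho-1)\, v e_k^T}{1 + \eta\chi(\rho-1)}.
\]
Note that $\|v\| \leq C\chi$.
So the last fraction has norm at most $C/\eta$ where $\rho \geq 1$, and at most $C$ where $\rho<1$.

Fix $\varepsilon$.
For small $\lambda$ we have $\det D\zeta_\lambda \geq 1/4$, and $\zeta_\lambda$ is the identity outside a compact set.
A proper local diffeomorphism of $\R^p$ is a covering map and hence a diffeomorphism.
So $\zeta_\lambda$ and $\phi \circ \zeta_\lambda$ are regular.
Since $D\phi$ is bounded and Lipschitz, $D(\phi \circ \zeta_\lambda) - D\phi\, P_\lambda \to 0$ uniformly as $\lambda \to 0$.
Both fields and their inverses are bounded uniformly in small $\lambda$, so
\begin{equation} \label{eq:compose}
d\big(D(\phi \circ \zeta_\lambda), D\phi\, P_\lambda\big) \to 0.
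\end{equation}

Let $U_\lambda$ be the set where the fractional part of $\theta_k/\lambda$ is less than $\varepsilon$.
Because $\mu$ has an integrable density, $\mu(U_\lambda) \to \varepsilon \mu(\R^p)$ as $\lambda \to 0$.
(This is clear when the density is the indicator of a box, and follows in general by $L^1$ approximation.)
Outside $U_\lambda$ we have $P_\lambda = S - \eta\chi e_k e_k^T$, so $\|P_\lambda^{-1} - S^{-1}\|$ and $|\det P_\lambda - 1|$ are at most $C\eta$.
On $U_\lambda$ they are at most $C/\eta$ and $2\eta/\varepsilon$ respectively.
Using F1 and \eqref{eq:compose},
\[
\limsup_{\lambda \to 0} d\big(D(\phi \circ \zeta_\lambda), D\phi\, S\big)
\leq C \big( \varepsilon^\gamma + \varepsilon^{1/2-\gamma} + \varepsilon^{\gamma - 1 + 1/s} \big).
\]
By \eqref{eq:gamma}, the right hand side tends to zero with $\varepsilon$.
Hence $D\phi\, S \in \mathcal{C}$.

\subsection{Part 2: Fields of determinant one}

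Say that $H \in \mathcal{G}$ \emph{preserves} $\mathcal{C}$ if $GH \in \mathcal{C}$ for all $G \in \mathcal{C}$.
Such fields are closed under products, and under limits of the kind in F2.

By Part 1 and F1, the field $I + b\, e_i e_k^T$ preserves $\mathcal{C}$ when $i \neq k$ and $b \in C_c^\infty(\R^p)$.
The same follows for bounded Borel $b$, since this is an almost everywhere limit of a uniformly bounded sequence in $C_c^\infty(\R^p)$.
Every matrix in $SL(p)$ is a finite product of matrices $I + c\, e_i e_k^T$ with $i \neq k$.
So a field which equals a fixed member of $SL(p)$ on a Borel set, and $I$ elsewhere, preserves $\mathcal{C}$.
Products of these give every $SL(p)$-valued Borel field with finitely many values.
Uniform limits then give every $H \in \mathcal{G}$ with $\det H = 1$.

\subsection{Part 3: General fields}

Let $G \in \mathcal{G}$.
Choose functions $j_n$ lying between two fixed positive constants, with $j_n - 1 \in C_c^\infty(\R^p)$ and $j_n \to \det G$ almost everywhere.
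The map
\[
\phi_n(\theta) = \left( \int_0^{\theta_1} j_n(t,\theta_2,\ldots,\theta_p)\, dt,\ \theta_2, \ldots, \theta_p \right)
\]
is regular and has Jacobian determinant $j_n$.
The field $G_n = (j_n/\det G)^{1/p} G$ has the same determinant.
So $G_n = D\phi_n H_n$ with $H_n \in \mathcal{G}$ and $\det H_n = 1$, and Part 2 gives $G_n \in \mathcal{C}$.
By F2, $G \in \mathcal{C}$.
This proves Lemma \ref{lem:approx}. \qed

\section{Rigidity} \label{app:rigid}

\begin{lemma} \label{lem:rigid}
Let $\Theta \subseteq \R^p$ be open and connected.
Let $g$ be a $C^\infty$ field of positive definite matrices on $\Theta$, and put $j = (\det g)^{1/2}$.
Let $\phi_n$ be reparameterisations, and put $J_n = J_{\phi_n}$ and $\omega_n = \dist(g^{1/2} A_{\phi_n}, SO(p))$.
Suppose that, for every compact $K \subset \Theta$,
\begin{equation} \label{eq:hyp}
\int_K |J_n - j| \, d\theta \to 0, \qquad \int_K \omega_n J_n \, d\theta \to 0.
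\end{equation}
Then $g$ is Euclidean.
\end{lemma}

The proof uses the following standard facts, where $|\cdot|$ applied to a set is Lebesgue measure.
\begin{enumerate}
\item[F3] (Lipschitz truncation.) For $z \in C_c^\infty(\R^p)$ and $\kappa>0$, there is a $C_p\kappa$-Lipschitz function $w$ with
$|\{w \neq z\}| \leq C_p \kappa^{-1} \int_{\|\nabla z\|>\kappa} \|\nabla z\|$.
Here $C_p$ depends only on $p$.
See \citet[Section 6.6]{Evans:1992} and \citet[Appendix]{Friesecke:2002}.
\item[F4] If uniformly Lipschitz maps $v_n$ from a ball in $\R^p$ to $\R^p$ converge uniformly to $v$, then $Dv_n \to Dv$ and $\det Dv_n \to \det Dv$ weakly in $L^2$.
Also the rows of the cofactor matrix $\cof Dv$ have zero distributional divergence (the Piola identity).
See \citet[Sections 8.1.4 and 8.2.4]{Evans:2010}.
\end{enumerate}

\subsection{Part 1: A limit of the inverse maps}

Let $\psi_n = \phi_n^{-1}$.
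These maps have different domains, so we study them through test functions.
For $\xi \in C_c^\infty(\Theta)$, let $T_n\xi$ equal $\xi \circ \psi_n$ on $\phi_n(\Theta)$ and zero elsewhere.
Then $T_n\xi \in C_c^\infty(\R^p)$.

Put $L = 1 + \sup\|g^{-1/2}\nabla\xi\|$.
On $\phi_n(\Theta)$ we have $\nabla T_n\xi = (A_{\phi_n}^T \nabla\xi) \circ \psi_n$, so $\|\nabla T_n\xi\| \leq L(1 + \omega_n \circ \psi_n)$.
Where this gradient has norm above $2L$, we must have $\omega_n \circ \psi_n>1$.
Changing variables gives
\[
\int_{\|\nabla T_n\xi\| > 2L} \|\nabla T_n\xi\| \, dx \leq 2L \int_{\supp\xi} \omega_n J_n \, d\theta \to 0.
\]
By F3 there are functions $w_n^\xi$, Lipschitz uniformly in $n$, with $|\{w_n^\xi \neq T_n\xi\}| \to 0$.
After clipping their values we may assume $|w_n^\xi| \leq \sup|\xi|$.

Fix $\xi_0 \in C_c^\infty(\Theta)$ equal to 1 on a closed ball $B$.
Since $|\phi_n(B)| \to \int_B j > 0$, for large $n$ there is a point at which $w_n^{\xi_0} = 1$.
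Translating $\phi_n$ does not affect \eqref{eq:hyp}, so we may assume this point is the origin.

Take a countable subset of $C_c^\infty(\Theta)$ which is dense in the supremum norm.
By the Arzel\`a--Ascoli theorem, there is a subsequence along which $w_n^\xi$ converges locally uniformly for each $\xi$ in this subset.
For these $\xi$, the sequence $T_n\xi$ then converges in $L^1_{\text{loc}}$.
As $T_n$ is linear and preserves the supremum norm, the same holds for every $\xi \in C_c^\infty(\Theta)$.
Call the limit $T\xi$.
By equicontinuity, $T\xi$ can be taken Lipschitz, and $w_n^\xi \to T\xi$ locally uniformly.

For each $x$, the functional $\xi \mapsto T\xi(x)$ is linear, multiplicative and bounded by the supremum norm.
These properties pass to the limit almost everywhere, and then hold everywhere by continuity.
The functional therefore extends to a multiplicative linear functional on $C_0(\Theta)$.
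So it is either zero or evaluation at a unique point $\psi(x) \in \Theta$.
Let $\Omega = \bigcup_\xi \{T\xi \neq 0\}$ be the set where the second case occurs.
It is open and contains the origin, and
\[
T\xi = \xi \circ \psi \text{ on } \Omega, \qquad T\xi = 0 \text{ outside } \Omega.
\]

\subsection{Part 2: The limit is a local isometry}

Let $x_0 \in \Omega$.
Choose $\chi \in C_c^\infty(\Theta)$ with $\chi(\psi(x_0)) = 1$, and a ball $U$ around $x_0$ on which $T\chi > 1/2$.
On $U$ we have $\psi^i = T(\chi\theta_i)/T\chi$, so $\psi$ is Lipschitz there.
For large $n$, the maps $v_n$ with components $w_n^{\chi\theta_i}/w_n^\chi$ are uniformly Lipschitz on $U$.
They converge uniformly to $\psi$.

Let $U_n \subseteq U$ be the set where these $p+1$ truncations agree with the functions they approximate, so that $|U \setminus U_n| \to 0$.
For large $n$ we have $U_n \subseteq \phi_n(\supp\chi)$ and $v_n = \psi_n$ on $U_n$.
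Hence $Dv_n = A_{\phi_n} \circ \psi_n$ almost everywhere on $U_n$.
Now use the second limit in \eqref{eq:hyp}, the uniform continuity of $g^{1/2}$ on $\supp\chi$, and the uniform bound on $Dv_n$.
Together they give
\[
\int_U \dist\big(g^{1/2}(\psi) Dv_n, SO(p)\big) \, dx \to 0.
\]
The unit ball of the operator norm is convex.
So, by F4, $g^{1/2}(\psi) D\psi$ has operator norm at most 1 and determinant 1 almost everywhere.
It therefore lies in $SO(p)$.

Smoothness follows by the Piola identity argument of \cite{Kupferman:2019}, which we give in coordinates.
Put $Y = j g^{-1}$.
We have shown that $D\psi\, D\psi^T = g^{-1}(\psi)$ and $\det D\psi = 1/j(\psi)$.
Thus $D\psi = Y(\psi) \cof D\psi$.
Take the divergence of each row, using F4 and $D\psi (\cof D\psi)^T = (\det D\psi) I$.
This gives, in the sense of distributions,
\[
\Delta\psi^k = \Big( j^{-1} \sum_{l=1}^p \partial_l Y_{kl} \Big) \circ \psi.
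\]
The right hand side is a smooth function of $\psi$, so repeated use of interior elliptic regularity shows that $\psi$ is $C^\infty$.
Hence $\psi : \Omega \to \Theta$ is a local diffeomorphism with positive Jacobian determinant $1/j(\psi)$.

\subsection{Part 3: The limit is bijective}

For non-negative $\xi \in C_c^\infty(\Theta)$, Fatou's lemma and \eqref{eq:hyp} give
\begin{equation} \label{eq:volume}
\int_\Omega \xi \circ \psi \, dx \leq \liminf_n \int_\Theta \xi J_n \, d\theta = \int_\Theta \xi j \, d\theta.
\end{equation}
Suppose two points of $\Omega$ had the same image.
They would have disjoint neighbourhoods mapped diffeomorphically onto one open set.
For non-zero $\xi \geq 0$ supported in that set, each neighbourhood would contribute $\int \xi j$ to the left of \eqref{eq:volume}.
This is impossible, so $\psi$ is injective.

The image $\psi(\Omega)$ is open and non-empty.
Suppose $\psi(x_m) \to \theta_0 \in \Theta$, and take $\xi \geq 0$ equal to 1 near $\theta_0$.
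The function $T\xi$ is Lipschitz, and integrable by \eqref{eq:volume}, so it tends to zero at infinity.
Thus $\{T\xi = 1\}$ is a compact subset of $\Omega$, and it contains $x_m$ for large $m$.
Any limit point $x$ of this sequence has $\psi(x) = \theta_0$.
So $\psi(\Omega)$ is closed in $\Theta$, and equals $\Theta$ by connectedness.

Finally, $\phi = \psi^{-1}$ is a reparameterisation with $D\phi^T D\phi = g$.
This proves Lemma \ref{lem:rigid}. \qed

\section{Proofs}

\subsection{Proof of Result \ref{res:main}}

Fix $\tau$ and let $X = (\det \FI)^{1/p}$.
This is integrable, since $pX \leq \trace \FI$.
Put $q = -pr/2$.
For $q \leq 1$ put $\beta = p\alpha$, which equals $q/(q-1)$ when $q<1$.
Then $\mathcal{B}_r(\tau) = p M_\beta(X)$.

\subsubsection{Part 1: Lower bound}

Let $-2/p \leq r<2$ and let $\phi$ satisfy \eqref{eq:constraint}.
Then $Z = J_\phi^{-2/p}$ has $M_q(Z) = 1$.
The arithmetic--geometric mean inequality for eigenvalues gives $\trace[A_\phi^T \FI A_\phi] \geq pXZ$.
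Also
\[
\E[XZ] \geq M_\beta(X) M_q(Z).
\]
This is the reverse H\"older inequality for $q<1$ with $q \neq 0$.
It is Jensen's inequality for $q=0$, and is immediate for $q=1$.
Hence $\VV_r(\tau) \geq \mathcal{B}_r(\tau)$.
For $r<-2/p$ we need only the trivial bound $\VV_r(\tau) \geq 0$.

\subsubsection{Part 2: From maps to matrix fields}

Let $r<2$, and let $\VV'$ be the value when the $r$-critic is restricted to regular maps.
Clearly $\VV_r(\tau) \leq \VV'$.
For $G \in \mathcal{G}$ define
\[
Q(G) = M_r(\det G)^{2/p} \, \E \trace[G^{-T} \FI G^{-1}].
\]
If $\phi$ is regular, then $M_r(J_\phi)^{-1/p}\phi$ is regular, satisfies \eqref{eq:constraint}, and has payoff $Q(D\phi)$.
So $\VV' \leq Q(D\phi)$.

Apply Lemma \ref{lem:approx} with $s = \max(1,r)$, and with $\mu$ having density $(1 + \trace \FI)\pi$ on $\Theta$ and zero elsewhere.
Given $G \in \mathcal{G}$, we obtain regular $\phi_n$ with $d(D\phi_n,G) \to 0$.
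Passing to a subsequence, their Jacobian determinants $J_n$ also converge to $\det G$ almost everywhere on $\Theta$.
The second factor of $Q(D\phi_n)$ converges to that of $Q(G)$, because its square root is a seminorm of $A_{\phi_n}$ bounded by the $L^2(\mu)$ norm.
Moreover
\[
\limsup_n M_r(J_n) \leq M_r(\det G).
\]
For $r>0$ this follows from convergence in $L^s$.
For $r<0$ it follows from Fatou's lemma applied to $J_n^r$.
For $r=0$ it follows from $\E J_n \to \E \det G$ and Fatou's lemma applied to $J_n - 1 - \log J_n \geq 0$.
Therefore $\VV' \leq Q(G)$ for all $G \in \mathcal{G}$.

\subsubsection{Part 3: From matrix fields to scalars}

Let $Z$ be a Borel function lying between two positive constants.
For $\delta \in (0,1)$ put $\FI_\delta = \FI + \delta(1 + \trace \FI) I$, whose condition number is at most $1 + 1/\delta$.
Define
\[
G = Z^{-1/2} (\det \FI_\delta)^{-1/(2p)} \FI_\delta^{1/2}
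\]
on $\Theta$, and $G=I$ elsewhere and on any null set where $\FI$ is not finite.
Then $G \in \mathcal{G}$.
Almost everywhere on $\Theta$ we have $\det G = Z^{-p/2}$ and $\trace[G^{-T} \FI G^{-1}] \leq p (\det \FI_\delta)^{1/p} Z$.
Letting $\delta \to 0$ and using dominated convergence,
\begin{equation} \label{eq:scalar}
\VV' \leq p \, \E[XZ] / M_q(Z).
\end{equation}

\subsubsection{Part 4: Conclusion}

First let $q<1$, so that $\beta<1$.
For $0<\delta<N$, put $X_\delta = X + \delta$ and $Z = \min(X_\delta,N)^{\beta-1}$.
Since $q(\beta-1) = \beta$,
\[
M_q(Z) \geq M_q(X_\delta^{\beta-1}) = M_\beta(X_\delta)^{\beta-1}.
\]
As $N \to \infty$, dominated convergence gives $\E[XZ] \to \E[X X_\delta^{\beta-1}] \leq M_\beta(X_\delta)^\beta$.
Both statements include the case $q=\beta=0$.
So \eqref{eq:scalar} gives $\VV' \leq p M_\beta(X_\delta)$.
Letting $\delta \to 0$, monotone convergence gives $\VV' \leq \mathcal{B}_r(\tau)$.

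Now let $q \geq 1$.
Take $c > \essinf X$ and a Borel set $U \subseteq \{X \leq c\}$ of positive prior probability.
Using $Z = \mathbf{1}_U + \delta$ in \eqref{eq:scalar} and letting $\delta \to 0$ gives $\VV' \leq p\, c \Pr(U)^{1-1/q}$.
For $q=1$ this shows $\VV' \leq p \essinf X = \mathcal{B}_r(\tau)$.
For $q>1$ it shows $\VV' = 0$, because the prior has no atoms and so $\Pr(U)$ can be arbitrarily small.
Together with Part 1, this completes the proof. \qed

\subsection{Proof of Result \ref{res:rigid}}

\subsubsection{Part 1: An identity for the gap}

Let $r>-2/p$ and $m = M_\alpha(\det \FI)$.
By A2 and $\alpha \leq 1/p$, $m$ is finite.
It is positive in both cases of the result.
Put $j = (\det g)^{1/2} = (\det \FI)^{(1-p\alpha)/2}$.
Then $j^r = (\det \FI)^\alpha$ for finite $r$, and $j=1$ for $r=\infty$.
In all cases $M_r(j) = m^{(1-p\alpha)/2}$.
Let $\nu$ be the probability measure with density $m^{-\alpha} (\det \FI)^\alpha \pi$.

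Given $\phi$ satisfying \eqref{eq:constraint}, define
\[
\tilde\phi = M_r(j)^{1/p}\phi, \qquad F = g^{1/2} A_{\tilde\phi}, \qquad t = J_{\tilde\phi}/j = 1/\det F.
\]
Substituting in \eqref{eq:L} gives $\LL(\tau,\phi) = m^{1/p} \E_\nu \|F\|^2$.

Let $\ell(t) = (t^r-1)/r$ for finite $r \neq 0$, let $\ell(t) = \log t$ for $r=0$, and let $\ell(t) = 0$ for $r=\infty$.
The constraint implies $\E_\nu \ell(t) = 0$.
For $r=\infty$ it also implies $t \leq 1$.
Put $\Gamma(t) = p(t^{-2/p} - 1) + 2\ell(t)$.
Then
\begin{equation} \label{eq:gap}
m^{-1/p} \{ \LL(\tau,\phi) - \mathcal{B}_r(\tau) \}
= \E_\nu \big[ \|F\|^2 - p (\det F)^{2/p} \big] + \E_\nu \Gamma(t).
\end{equation}

The first integrand is non-negative by the arithmetic--geometric mean inequality.
It vanishes only when $F$ is a positive multiple of a rotation.
For finite $r$ we have $\Gamma(1)=0$ and $\Gamma'(t) = 2(t^r - t^{-2/p})/t$.
So $\Gamma$ strictly decreases to zero on $(0,1]$ and strictly increases on $[1,\infty)$.
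For $r=\infty$ the first of these statements still holds, and only $t \leq 1$ occurs.

Hence $\LL(\tau,\phi) \geq \mathcal{B}_r(\tau)$.
By continuity, equality holds exactly when $F \in SO(p)$ everywhere, that is, when $g = D\tilde\phi^T D\tilde\phi$.
Conversely, suppose a reparameterisation $\tilde\phi$ satisfies this equation.
Then $J_{\tilde\phi} = j$, so $M_r(j)^{-1/p}\tilde\phi$ satisfies \eqref{eq:constraint} and has payoff $\mathcal{B}_r(\tau)$.
When $r=\infty$ this map is volume preserving.

With Result \ref{res:main}, this proves the second claim.
It also proves the inequality and the ``if'' direction in the first.

\subsubsection{Part 2: Equality for $r \geq 2$}

Let $r \geq 2$, and suppose maps $\phi_n$ satisfy \eqref{eq:constraint} and $\LL(\tau,\phi_n) \to \mathcal{B}_r(\tau)$.
This covers the volume preserving critic, whose maps satisfy \eqref{eq:constraint} with $r=\infty$.
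Define $\tilde\phi_n$, $F_n$ and $t_n$ as above, and let $\omega_n = \dist(F_n,SO(p))$.

Both terms on the right of \eqref{eq:gap} tend to zero.
So $t_n \to 1$ and $\|F_n\|^2 \to p$ in $\nu$-probability.
The rotations are the only matrices with determinant 1 and squared norm $p$, so a compactness argument gives $\omega_n \to 0$ in $\nu$-probability.
Also $\E_\nu\|F_n\|^2 \to p$, so $\|F_n\|^2 \to p$ in $L^1(\nu)$ by Scheff\'e's lemma.
Since $\omega_n \leq \|F_n\| + \sqrt{p}$, uniform integrability gives $\E_\nu \omega_n^2 \to 0$.

Because $r \geq 2$, the constraint implies $\E_\nu t_n^2 \leq 1$.
It follows that
\[
\E_\nu|t_n - 1| \to 0, \qquad \E_\nu[\omega_n t_n] \leq (\E_\nu \omega_n^2)^{1/2} \to 0.
\]
The function $j$ and the density of $\nu$ are continuous and positive.
So the maps $\tilde\phi_n$ satisfy \eqref{eq:hyp}, and $g$ is Euclidean by Lemma \ref{lem:rigid}. \qed

\subsection{Proof of Result \ref{res:nolaw}} \label{sec:proofnolaw}

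Use the second example of Section \ref{sec:illustration}.
Design 1 has FIM $2\, Dx^T Dx = 2W(\theta_2)$, with $W$ as in \eqref{eq:W}.
The Fisher metric of $N(\mu,\sigma^2)$ is $\sigma^{-2}(d\mu^2 + 2\, d\sigma^2)$.
For the first observation of design 2 this equals
\[
2\{(d\theta_1 + \theta_1 d\theta_2)^2 + d\theta_2^2\} = 2\{e^{-2\theta_2} dz^2 + d\theta_2^2\}, \qquad z = \theta_1 e^{\theta_2}.
\]
So design 2 has FIM $2W(\theta_1)$.
The two FIMs have the same prior distribution and have determinant $2^p$.
Thus both designs have $\mathcal{B}_r = 2p$, and for each of them $g$ is a constant multiple of the FIM.

For design 1, $g$ is Euclidean, since $x$ is a reparameterisation.
For design 2, the display shows that $g$ is the product of a hyperbolic plane and a flat factor.
It has non-zero curvature, so it is not Euclidean.
By Result \ref{res:rigid}, design 1 has value $2p$ and design 2 has value greater than $2p$, against each of the critics in the statement. \qed

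\subsection{Proof of Result \ref{res:invariance}} \label{sec:proofinv}

Changing to $\vartheta$ divides $\det \FI$ by $J_b^2$.
By Result \ref{res:main}, this multiplies $\VV_0$ by $M_0(J_b)^{-2/p}$, a positive constant not depending on $\tau$.
This proves the first claim.

For the second, take the normal prior given by $\theta_i = z_0 + z_i$, where $z_0,\ldots,z_p$ are independent $N(0,1)$ variables.
Let $c(t) = 2 + \tanh t$ and define the regular map
\[
b(\theta) = \left( \int_0^{\theta_1} \sqrt{c(t)}\, dt,\ \int_0^{\theta_2} \sqrt{c(t)}\, dt,\ \theta_3, \ldots, \theta_p \right).
\]
Design 1 observes $N(b(\theta),I)$ and design 2 observes $N(b(-\theta),I)$.
Then
\[
\FI(\theta;1) = \diag(c(\theta_1), c(\theta_2), 1, \ldots, 1), \qquad \FI(\theta;2) = \FI(-\theta;1).
\]
The prior is symmetric, so replacing $\phi(\theta)$ by $-\phi(-\theta)$ preserves \eqref{eq:constraint} and exchanges the two payoffs.
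Hence both designs are equilibrium designs, for every $r$.

In terms of $\vartheta = b(\theta)$, design 1 has FIM $I$ and value $p$.
Design 2 has Fisher determinant $R = c(-\theta_1)c(-\theta_2)/\{c(\theta_1)c(\theta_2)\}$.
This is non-constant, lies between positive constants, and has $M_0(R) = 1$.
So $M_\alpha(R)<1$ for $\alpha<0$, and $M_\alpha(R)>1$ for $\alpha>0$.
By Results \ref{res:main} and \ref{res:rigid}, design 2 has value below $p$ for $-2/p \leq r<0$, and above $p$ for $r>0$.
The set of equilibrium designs has therefore changed. \qed

\subsection{Proof of Result \ref{res:criteria}}

\paragraph{Part 1}

Let $\Sigma = \E \FI^{-1}$.
For a permitted $\phi$ with finite payoff, put $\bar{A} = \E A_\phi$ and $A_* = \FI^{-1}\Sigma^{-1}\bar{A}$.
Expanding the square,
\[
0 \leq \E \trace[(A_\phi - A_*)^T \FI (A_\phi - A_*)] = \LL(\tau,\phi) - \trace[\bar{A}^T \Sigma^{-1} \bar{A}].
\]
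Since $\det \bar{A} = 1$, the last trace is at least $p(\det\Sigma)^{-1/p}$.

For the reverse inequality, define $\tilde{Q}(G) = \E \trace[G^{-T}\FI G^{-1}] / (\det \E G^{-1})^{2/p}$ on the set of $G \in \mathcal{G}$ with $\det \E G^{-1}>0$.
Take $s=1$ and $\mu$ as in the proof of Result \ref{res:main}.
Then this set is open and $\tilde{Q}$ is continuous on it.
If $\phi$ is regular and $D\phi$ is in the set, a constant multiple of $\phi$ is permitted and has payoff $\tilde{Q}(D\phi)$.
So Lemma \ref{lem:approx} gives $\VV(\tau) \leq \tilde{Q}(G)$ throughout the set.

Let $G_n^{-1} = \FI^{-1}\Sigma^{-1/2}$ where all eigenvalues of $\FI$ lie in $[1/n,n]$, and let $G_n = I$ elsewhere.
By dominated convergence, $\E G_n^{-1} \to \Sigma^{1/2}$ and $\E \trace[G_n^{-T}\FI G_n^{-1}] \to p$.
So $\tilde{Q}(G_n) \to p(\det\Sigma)^{-1/p}$, as required.

\paragraph{Part 2}

To the problem in Appendix \ref{sec:proofinv}, add design 3, a normal observation with mean $\theta$ and precision matrix $\diag(2,2,1,\ldots,1)$.
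Its FIM is the average of the other two.
Since $\LL$ is linear in $\FI$, any set of permitted maps gives $\VV(3) \geq \{\VV(1) + \VV(2)\}/2$.
So if designs 1 and 2 are equilibrium designs, then design 3 is too.

However $\E \det \FI$ equals 4 for design 3, and $4 + \E[\tanh\theta_1 \tanh\theta_2]$ for designs 1 and 2.
The last expectation is $\E\{(\E[\tanh\theta_1 | z_0])^2\} > 0$.
So the maximisers of $\E \det \FI$ are designs 1 and 2 only. \qed

\subsection{Proof of Result \ref{res:uncentred}}

\paragraph{Parts 1 and 2}

The change of variables formula gives
\[
\nabla \log q_y(\phi(\theta)) = A_\phi^T (u + \nabla\log\pi - \nabla\log J_\phi).
\]
As $u$ has mean zero given $\theta$, the payoff for $N$ replicates is $N\LL(\tau,\phi) + \mathcal{P}(\phi)$, where
\[
\mathcal{P}(\phi) = \E \|A_\phi^T (\nabla\log\pi - \nabla\log J_\phi)\|^2.
\]
For $N=1$ and $\phi(\theta) = A^{-1}\theta$, the payoff is $\trace[A^T(\E \FI + \FI_\pi)A]$.
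For any positive semidefinite $\Sigma$, the infimum of $\trace[A^T \Sigma A]$ over $\det A = 1$ is $p(\det\Sigma)^{1/p}$.
This proves the first claim.

Since $\mathcal{P} \geq 0$, Result \ref{res:main} shows that the value for $N$ replicates is at least $N\mathcal{B}_r(\tau)$.
Given $\varepsilon>0$, it also provides a permitted regular $\phi$ with $\LL(\tau,\phi) \leq \mathcal{B}_r(\tau) + \varepsilon$.
For this map $A_\phi$ and $\nabla\log J_\phi$ are bounded, so $\mathcal{P}(\phi)<\infty$.
Dividing by $N$, and letting $N \to \infty$ and then $\varepsilon \to 0$, proves the second claim.

\paragraph{Part 3}

Put $\bar{h} = h[\pi] - \mathcal{J}_{\text{SIG}}(\tau)$, the expected posterior entropy of $\theta$.
For any permitted family, the change of variables formula and the constraint give $\E h[q_y] = \bar{h}$.
Stam's inequality \citep{Stam:1959, Carlen:1991} states that a positive $C^1$ density $q$ on $\R^p$ with $\int q|\log q| < \infty$ satisfies
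\[
\E_{x \sim q}\|\nabla\log q(x)\|^2 \geq p \exp\{2(h_* - h[q])/p\}.
\]
Applying this to each $q_y$ and using Jensen's inequality, the payoff is at least $p \exp\{2(h_* - \bar{h})/p\}$.

For equality, define $R_y : \R^p \to \R^p$ as follows.
Its $k$th component is the standard normal quantile function applied to the posterior distribution function of $\theta_k$ given $\theta_1,\ldots,\theta_{k-1}$.
The posterior and its marginals are positive Schwartz functions.
So $R_y$ is a smooth triangular diffeomorphism onto $\R^p$ with positive Jacobian determinant, and it is jointly measurable in $(y,\theta)$.
It maps the posterior to $N(0,I)$ \citep{Rosenblatt:1952}.
Hence $\E \log J_{R_y}(\theta) = h_* - \bar{h}$.

Let $\sigma = \exp\{(\bar{h} - h_*)/p\}$.
Then the family $\phi_y = \sigma R_y$ is permitted, and each $q_y$ is the $N(0,\sigma^2 I)$ density.
Its payoff is $p/\sigma^2$, which equals the lower bound. \qed

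\end{document}
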